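# How Many Securities Does a Budget Additive Market Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction market is *budget additive* if two like-minded traders, acting in turn, move it as one trader with their combined budget would. Devanur, Dudík, Huang and Pennock proved this property for complete markets under the logarithmic market scoring rule, and for their direct sums. We determine how many securities it takes to achieve it in markets for moments and correlations. The designer may choose the outcome space, the securities, and any cost function in their model whose conjugate is strictly convex on the outcome polytope. Then the mean and variance of a count with $N$ values need exactly $\lceil N/2\rceil$ securities, and three moments need exactly $N-1$. A market on $m$ logically independent events and their pairwise conjunctions needs exactly $2^m-1$. The lower bounds rest on a structure theorem: in such a market, every affine relation among extreme outcomes is generated by parallel chords. The upper bound for two moments uses a new market maker. Without strict convexity, we show that pairwise conjunctions still need $2^{\Omega(m^{2/13})}$ securities.

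## 1 INTRODUCTION

Suppose we want to forecast the number $X$ of electoral votes that a candidate will win. A complete market needs 538 securities besides cash. If we only want the mean and variance, two securities paying $X$ and $X^2$ are enough. Savings of this kind are the reason for designing incomplete markets.

Traders, however, can only risk the money they have. Devanur, Dudík, Huang and Pennock [5], who use this example as motivation, asked when it is irrelevant how a budget is divided among traders with a common belief. They called this property *budget additivity* and derived it from an acute angles condition. They verified the condition for the logarithmic market scoring rule (LMSR) [8] on a simplex, for one-dimensional markets, and for direct sums. This leaves open whether a better cost function, perhaps with a few extra securities, makes the mean–variance market budget additive.

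We answer this question exactly for *strict* cost functions, those whose conjugate is strictly convex on the outcome polytope. They include the quadratic and log-partition costs, their direct sums, and the bounded-loss costs that Abernethy, Chen and Vaughan [1] build from a strictly convex function on that polytope. The conjugate need not be smooth, and prices may reach the boundary.

In the table, $X$ ranges over $\{0,\dots,N-1\}$ with $N\ge4$, and the events are logically independent.

| To be traded | Fewest securities | Fewest with a strict, budget additive cost |
|---|---|---|
| $X$ | 1 | 1, by [5] |
| $X,X^2$ | 2 | $\lceil N/2\rceil$ |
| $X,X^2,X^3$ | 3 | $N-1$ |
| $m$ events and all pairwise conjunctions | $m(m+1)/2$ | $2^m-1$ |

So the electoral market needs exactly 270 securities. Bets on finer information, such as individual states, do not help. In the last two rows, the complete market already covered by [5] is optimal.

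We also classify the outcome polytopes that admit a strict budget additive cost, among those in which no four vertices form a parallelogram. We do not know whether the exact counts hold without strictness. For the whole class of costs in [5], we prove a superpolynomial lower bound for conjunctions.

**Proof overview and techniques.** We first reduce budget additivity to a test on single trades: each worst outcome must lie on a facet whose distance from the price grows by the largest factor. The test leaves two possibilities for a facet. Either it can be approached without approaching any other facet, or its normalized distance is a yes/no bet that the market cannot push to zero at a generic point of the facet.

For strict costs, the test passes to faces. An induction then shows that any payoff with equal slopes on parallel chords is already a portfolio. Three moments, like pairwise conjunctions, have no parallel chords, so every payoff is a portfolio.

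The parabola $(X,X^2)$ does have parallel chords, joining $X$ to $N-1-X$. Our construction uses them to halve the number of securities, and a finer count shows that nothing more can be saved.

**Other related work.** The budget model is due to Fortnow and Sami [6]. Our starting points are the optimality conditions of [5] and its idea that the set of tight outcomes should shrink along a sequence of trades. We do not rely on its conjecture that acute angles are necessary.

Counting securities resembles elicitation complexity [12] and extension complexity [16]. Pricing pairwise conjunctions under the LMSR is #P-hard [3], whereas our bounds need no complexity assumption and allow other costs. The parlay mechanism of Rana et al. [14] uses learning updates and lies outside our model.

Our construction uses deformed products [2] and the dilation of regularizers from [10]. The last part of the proof of Theorem 5.1 is a polar relative of the product decomposition of 0/1-polytopes in [9]. Theorem 5.5 adapts the standard semidefinite lift of 2-level polytopes [7].

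## 2 PRELIMINARIES

**Securities and payoffs.** A market with $n$ securities has a finite set $\Omega\subseteq\mathbb R^n$ of outcomes, identified with their payoff vectors. Let $M=\operatorname{conv}\Omega$ and $d=\dim M\le n$. A random variable is *tradable* if it is an affine function of the outcome, that is, a portfolio plus cash.

**Cost function, prices and utilities.** As in [5], the cost $C:\mathbb R^n\to\mathbb R$ is convex and differentiable, and its conjugate satisfies $M\subseteq\operatorname{dom}C^*$ and $\operatorname{ri}M\subseteq\operatorname{ri}\operatorname{dom}C^*$. The price at state $q$ is $p(q)=\nabla C(q)$. A trade from $q$ to $q'$ earns
$$U(q',\omega;q)=(q'-q)\cdot\omega-C(q')+C(q).$$
Earnings add over consecutive trades. A state is *interior* if its price lies in $\operatorname{ri}M$.

**Definition 2.1.** The cost $C$ is *strict* if $C^*$ is strictly convex on $M$.

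**Budget constraints.** A trader with belief $\mu$ and budget $B\ge0$ maximizes $U(q,\mu;q_0)$ subject to $U(q,\omega;q_0)\ge-B$ for all $\omega\in\Omega$. Let $\hat Q(B;q_0)$ be the set of solutions.

**Definition 2.2.** The market is *budget additive* if, for every $\mu\in\operatorname{ri}M$, every interior $q_0$ and all $B,B'\ge0$,
$$q\in\hat Q(B;q_0),\quad q'\in\hat Q(B';q)\quad\Longrightarrow\quad q'\in\hat Q(B+B';q_0).$$

By the next lemma, this is budget additivity on $\operatorname{ri}M$ in the sense of [5]. Additivity on all of $M$ implies it.

For distinct $\mu,\nu\in\operatorname{ri}M$, the *exit point* $\operatorname{ex}(\mu,\nu)$ is the last point of $M$ on the ray from $\mu$ through $\nu$.

**Lemma 2.3.** *Let $\mu\in\operatorname{ri}M$ and let $q_0$ be interior. Every state in $\hat Q(B;q_0)$ is interior. An interior $q$ with $p(q)\ne\mu$ lies in $\hat Q(B;q_0)$ if and only if $U(q,\cdot\,;q_0)$ is minimized over $M$ at $\operatorname{ex}(\mu,p(q))$, with value $-B$.*

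*Proof.* By [5, Lemma 3.1 and Appendix C.1], a feasible $q$ is optimal exactly when $p(q)=\mu$, or $p(q)\in[\mu,x]$ for some $x\in M$ with $U(q,x;q_0)=-B$.

If $p(q)=x$, then $q$ maximizes $U(\cdot,x;q_0)$ with value $-B\le0$. Then $q_0$ is also a maximizer, and $x=p(q_0)$. So $q$ is interior in every case. If $x$ is not the exit point, it lies in $\operatorname{ri}M$, and $U(q,\cdot\,;q_0)$ is constant on $M$. ∎

The minimum in the lemma is never positive, since $U(q,p(q_0);q_0)\le0$.

**Convex analysis.** Let $R$ be the restriction of $C^*$ to $M$. It is continuous, and $\partial R(\nu)$ is the sum of $p^{-1}(\nu)$ and the normal cone of $M$ at $\nu$ [15, Theorems 10.2 and 23.8]. This has two consequences for an affine function $q$ on $M$.

- A point $\nu\in\operatorname{ri}M$ maximizes $q-R$ exactly when $q$ agrees, up to a constant, with a state whose price is $\nu$.
- The maximizer of $q-R$ is unique. Otherwise $C^*$ is affine on a segment of maximizers. Some state prices its midpoint, and that state would also price its endpoints.

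We may therefore regard a state as an affine function on $M$ modulo constants, and let $p(q)$ be the maximizer of $q-R$. This map is continuous, and nothing changes for interior states. In particular, any $d$ affine coordinates on $M$ can serve as the securities.

**Geometry of facets.** The *slack* $\ell_F$ of a facet $F$ is the affine function that vanishes on $F$ and has maximum 1 on $M$. For a price move from $\nu$ to $\nu'\ne\nu$ in $\operatorname{ri}M$, the *ratio* of $F$ is $\ell_F(\nu')/\ell_F(\nu)$. Write $\nu=t\nu'+(1-t)\operatorname{ex}(\nu',\nu)$. Then the largest ratio is $1/t>1$, and it is attained exactly by the facets containing $\operatorname{ex}(\nu',\nu)$.

## 3 CHARACTERIZING BUDGET ADDITIVITY

**Definition 3.1.** The pair $(M,R)$ passes the *facet test* if the following holds for all interior states $q,q'$ with distinct prices $\nu,\nu'$. Every minimizer of $q'-q$ over $M$ lies on a common facet with $\operatorname{ex}(\nu',\nu)$, that is, on a facet of largest ratio.

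**Lemma 3.2.** *Assume the facet test. Let $q,q'$ be interior with prices $\nu,\nu'$, and let $\mu\in\operatorname{ri}M\setminus\{\nu'\}$. If $y=\operatorname{ex}(\mu,\nu')$ minimizes $q'-q$, then $\nu\ne\mu$, and $y$ lies in every face containing $\operatorname{ex}(\mu,\nu)$.*

*Proof.* We may assume $\nu\ne\nu'$. Let $x=\operatorname{ex}(\nu',\nu)$. Then $\nu$ is a convex combination of $\mu,x,y$ with positive weights, and $[x,y]$ lies in a facet. Hence $\nu\ne\mu$, and $\operatorname{ex}(\mu,\nu)$ is a convex combination of $x$ and $y$ with positive weights. ∎

**Theorem 3.3.** *A market is budget additive if and only if it passes the facet test.*

*Proof.* Assume the test, and take $q_0,q,q'$ as in Definition 2.2. The combined trade is feasible for $B+B'$, so it is optimal if $p(q')=\mu$. Otherwise the second trade loses $B'$ at $y=\operatorname{ex}(\mu,p(q'))$. By Lemmas 2.3 and 3.2, the first trade loses $B$ there. Lemma 2.3 now shows that the combined trade is optimal.

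Conversely, assume additivity. Take $q,q'$ as in the test and a minimizer $y$. It is a boundary point, since $q'-q$ is not constant. For small $\delta>0$, let $\mu=\nu'+\delta(\nu'-y)$, so that $\operatorname{ex}(\mu,\nu')=y$. Let $F$ be a facet containing $\operatorname{ex}(\mu,\nu)$. The state $q_0=q-\varepsilon\ell_F$ is interior for small $\varepsilon>0$.

By Lemma 2.3, the trades $q_0\to q$ and $q\to q'$ are optimal for some budgets $B$ and $B'$. By additivity, together they lose $B+B'$ at $y$. So the first trade has its largest loss at $y$, which means $y\in F$. Let $\delta\to0$ along a sequence on which $F$ is fixed. ∎

**Two-stage markets.** The test yields new budget additive markets. Nature picks $i\in A_0$ and answers $a_k\in A_k$ for $k=1,\dots,K$, all from finite sets. The stake on question $k$ is a number $w_{ki}\ge0$ that depends on $i$. The securities pay
$$x_j=\mathbf 1[i=j],\qquad y_{ka}=w_{ki}\mathbf 1[a_k=a].$$

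**Definition 3.4.** A *two-stage polytope* is one affinely isomorphic to
$$\Big\{(x,y)\ge0:\ \sum_ix_i=1,\quad \sum_ay_{ka}=w_k\cdot x\ \text{ for all }k\Big\},$$
where $K\ge0$ and the vectors $w_k$ are nonnegative and nonzero.

**Theorem 3.5.** *Let $\eta>0$ satisfy $4\eta\sum_kw_{ki}<1$ for all $i$. Let $h_k(z)=\max_s\big(z\cdot s-\frac\eta2\|s\|^2\big)$, where $s$ ranges over distributions on $A_k$. Then*
$$C(u,z)=\ln\sum_{i\in A_0}\exp\Big(u_i+\sum_kw_{ki}h_k(z_k)\Big)$$
*is a strict, budget additive cost for the two-stage market.*

The proof is in Appendix A.

**Example 3.6 (Mean and variance).** Let $X\in\{0,\dots,N-1\}$ with $N\ge2$, and let $Z=X-(N-1)/2$. The first stage picks $|Z|$, which has $\lceil N/2\rceil$ values. The second picks the sign of $Z$, with stake $|Z|$. Then $Z=y_+-y_-$ and $Z^2=\sum_i i^2x_i$ are tradable, and hence so are $X$ and $X^2$. The polytope has dimension $\lceil N/2\rceil$. As securities we can use $Z$ and all but one of the indicators of $|Z|$.

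## 4 BLOCKED FACETS AND TWINS

Throughout this section $(M,R)$ passes the facet test. The proofs are in Appendix B.

A facet $F$ is *free* if some direction decreases $\ell_F$ and decreases no other slack. Otherwise it is *blocked*. By Farkas' lemma, $F$ is blocked exactly when $\ell_F$ is, up to a constant, a nonnegative combination of the other slacks.

A facet $F$ is *binary* if $\ell_F\in\{0,1\}$ at every vertex. Its *opposite face* is then $F'=\{\nu\in M:\ell_F(\nu)=1\}$.

**Lemma 4.1.** *If $F$ is blocked, then no state has its price in $\operatorname{ri}F$, and $F$ is binary.*

**Lemma 4.2.** *If $R$ is strictly convex, then $(Y,R|_Y)$ passes the facet test for every face $Y$.*

For strict costs we may therefore argue by induction over faces.

**Lemma 4.3.** *Let $R$ be strictly convex and $F$ blocked. Let $L$ be the direction space of $F'$, and $\pi$ the quotient map by $L$. Let $z_1,\dots,z_k$ be the vertices of $Q=\pi(F)$, and put $Z_j=F\cap\pi^{-1}(z_j)$. Then:*

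*(a) every vertex of $F$ lies in some $Z_j$;*

*(b) the direction spaces of the $Z_j$ together span $L$;*

*(c) $Q$ is affinely isomorphic to a face of $F$.*

Note that $\pi(M)$ is a pyramid with base $Q$ and apex $\pi(F')$. The base is a point exactly when $F'$ is a facet.

**Twins.** Since $M$ is bounded, there are positive multiples $s_F$ of the slacks with $\sum_Fs_F=1$. In the coordinates $(s_F)_F$, the polytope $M$ is the nonnegative part of an affine space.

Distinct facets $G,H$ are *twins* if $e_G-e_H$ is a direction of this space. The facets that have twins fall into *twin classes*. A vertex has at most one positive slack in each class. Moving that slack to a twin gives another vertex, because exchanging the two coordinates is a symmetry of $M$.

A set of facets is *balanced* if some combination of their slacks, with all coefficients positive, is constant. The empty set is balanced, and so is any union of balanced sets. A balanced set contains all twins of its members.

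**Lemma 4.4.** *Let $I$ be a balanced set containing all blocked facets, and let $T$ be the set of facets outside $I$ that have twins. For each facet $G\notin I$ there is a probability vector $\beta_G$ supported on $T$ such that $\beta_G-e_G$ is a direction of $M$. In particular, if there are no twins, then $I$ contains every facet.*

## 5 LOWER BOUNDS

A *chord* of a set in convex position joins two of its points, and a chord of $M$ joins two vertices. A function $f$ on the vertices *respects parallel chords* if
$$v-v'=t(w-w')\quad\Longrightarrow\quad f(v)-f(v')=t\big(f(w)-f(w')\big)$$
for all vertices $v,v',w,w'$ and all real $t$. Every affine function does so. Our main structural result is the converse.

**Theorem 5.1 (Parallel chords).** *In a budget additive market with a strict cost, every function on the vertices of $M$ that respects parallel chords is affine.*

The following consequences are proved in Appendix C.

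**Corollary 5.2.** *In a budget additive market with a strict cost, let $\phi$ be a vector of tradable variables. Suppose its values are in convex position and have no two distinct parallel chords. Then every function of $\phi$ is tradable.*

**Theorem 5.3 (Number of securities).** *Let $N\ge2$. Over all finite outcome spaces and all strict, budget additive costs, the least number of securities is:*

*(a) $\lceil N/2\rceil$, if $X$ has range $\{0,\dots,N-1\}$ and $X,X^2$ are tradable;*

*(b) $N-1$, if $X^3$ is also tradable;*

*(c) $2^m-1$, if $b$ has range $\{0,1\}^m$ and all $b_i$ and $b_ib_j$ are tradable.*

*The lower bounds in (a) and (b) hold for any range of $N$ real numbers.*

**Theorem 5.4.** *Suppose no four vertices of $M$ form a parallelogram. Then $M$ admits a strict, budget additive cost if and only if it is a two-stage polytope.*

A *psd lift of size $k$* represents a polytope as an affine image of an affine section of the cone of $k\times k$ positive semidefinite matrices.

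**Theorem 5.5 (Without strictness).** *In every budget additive market, $M$ has a psd lift of size at most $3n+1$. Consequently, the variables in Theorem 5.3(c) need $2^{\Omega(m^{2/13})}$ securities under any budget additive cost.*

### 5.1 Proof of Theorem 5.1

We use induction on $d$, the case $d\le1$ being trivial. Let $f$ respect parallel chords. By Lemma 4.2 and induction, $f$ is affine on the vertices of each proper face. Subtracting an affine function from $f$ preserves both properties.

**Part 1: There are twins $G,H$.** Arrange that $f=0$ on $G$. Each vertex $u\notin G$ equals $v+s_G(u)(e_G-e_H)$ for a vertex $v\in G$. These chords are parallel, so $f$ is a multiple of $s_G$.

**Part 2: Some blocked facet $F$ has an opposite face that is not a facet.** Arrange that $f=0$ on $F$, and use the notation of Lemma 4.3. The pyramid $\pi(M)$ has dimension at least two. So the preimage of its edge from the apex to $z_j$ is a proper face of $M$, containing both $F'$ and $Z_j$.

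On that face $f$ is affine, and it vanishes on $Z_j$. Hence $f|_{F'}$ has slope zero along the directions of $Z_j$. By Lemma 4.3(b), $f$ is constant on $F'$. Thus $f$ is a multiple of $\ell_F$.

**Part 3: The remaining case.** Let $I$ be the set of binary facets whose opposite face is a facet. It is balanced, and it contains all blocked facets. There are no twins, so by Lemma 4.4 it contains every facet.

For each facet $F$, subtract an affine function from $f$ to obtain a function $g_F$ that vanishes on $F$ and has minimum zero over the vertices of $F'$.

Let $F,G$ be adjacent facets. The affine function $g_F-g_G$ vanishes on $F\cap G$, so it equals $\alpha\ell_F-\beta\ell_G$ for some $\alpha,\beta$. The function
$$h=g_F-\alpha\ell_F=g_G-\beta\ell_G$$
vanishes at all vertices of $F$ and of $G$. Since $F'$ contains a vertex of $G$, the minimum of $h$ over all vertices is attained on $F'$, where it equals $-\alpha$. By symmetry it also equals $-\beta$. Therefore $g_F=g_G$ at every vertex outside $F\cup G$.

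The facets that miss a given vertex are connected under adjacency. Indeed, in the polar polytope they are the vertices off one facet, and each has a monotone edge path to the face farthest from that facet. So there is a single function $c$ on the vertices with
$$g_F=c\,\ell_F\qquad\text{for every facet }F.$$
In particular, $c(\ell_F-\ell_G)=g_F-g_G$ is affine for any two facets.

Let $S$ be the linear span of all differences $\ell_F-\ell_G$. If some $\ell_F$ lies in $S$, then $g_F=c\,\ell_F$ is affine, and we are done.

Otherwise, some linear functional on the space of affine functions vanishes on $S$ and sends every $\ell_F$ to $1/2$. It sends $1=\ell_F+\ell_{F'}$ to $1$, so it is evaluation at a point $o$. Reflection in $o$ exchanges each $\ell_F$ with $\ell_{F'}$. It therefore preserves $M$ and maps $F$ onto $F'$. Every chord of $F'$ is thus parallel to a chord of $F$, so $g_F$ is constant on $F'$. Hence $g_F=0$, and $f$ is affine. ∎

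## A PROOF OF THEOREM 3.5

Write the log-sum-exp as a maximum over distributions $x$, and substitute $y_k=(w_k\cdot x)s_k$. This shows that $C$ is the conjugate of
$$R(x,y)=\sum_ix_i\ln x_i+\frac\eta2\sum_k\frac{\|y_k\|^2}{w_k\cdot x}\quad\text{on }M,$$
with $0/0=0$. This function is continuous and convex. Its first term is strictly convex along segments on which $x$ varies, and its second along all other segments. So $C$ is differentiable and strict, and $\operatorname{dom}C^*=M$.

At an interior state, all $x_i$ and $s_{ka}$ are positive, and first-order optimality gives
$$z_{ka}-h_k(z_k)=\tfrac\eta2\big(1-\|s_k-e_a\|^2\big).$$
Consider a trade between distinct interior prices, described by $(x,s)$ and $(x',s')$. Put $\rho_i=x_i'/x_i$. In outcome $(i,a_1,\dots,a_K)$ the trade earns
$$\ln\rho_i+\sum_kw_{ki}\gamma_k(a_k),\qquad \gamma_k(a)=\tfrac\eta2\big(\|s_k-e_a\|^2-\|s_k'-e_a\|^2\big).$$
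Note that $\gamma_k(a)$ equals $\eta(s'_{ka}-s_{ka})$ plus a term independent of $a$.

A coordinate whose price grows by the largest factor vanishes at the exit point. By Theorem 3.3, it suffices to find such a coordinate that also vanishes at all worst outcomes. The price of $y_{ka}$ grows by the factor
$$\frac{s'_{ka}}{s_{ka}}\cdot\frac{w_k\cdot x'}{w_k\cdot x},$$
and the second fraction lies between $\rho_{\min}$ and $\rho_{\max}$.

*Case 1: the largest factor exceeds $\rho_{\max}$.* It belongs to some $y_{ka}$ with $s'_{ka}>s_{ka}$. Then $a$ does not minimize $\gamma_k$. So every worst outcome has $a_k\ne a$ or $w_{ki}=0$, and hence $y_{ka}=0$.

*Case 2: the largest factor is $\rho_{\max}=\rho_j$.* Put $\theta=\rho_{\min}/\rho_{\max}$. Then $s_k\ge\theta s_k'$ coordinatewise, and $\theta<1$ because the prices differ. A probability simplex has diameter at most $\sqrt2$, so $\|s_k-s_k'\|\le\sqrt2(1-\theta)$ and
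$$|\gamma_k(a)|\le2\eta(1-\theta)\le2\eta\ln(1/\theta).$$
By the choice of $\eta$, the earnings differ from $\ln\rho_i$ by less than $\frac12\ln(1/\theta)$. So every outcome with $i=j$ earns more than those with $\rho_i=\rho_{\min}$. Hence $x_j=0$ at all worst outcomes. ∎

## B PROOFS FOR SECTION 4

Given a facet $F$, call $\ell_F(p(q))$ the *height* of the state $q$. The height of $q+s\ell_F$ is continuous and nondecreasing in $s$. Since $R$ is bounded, it tends to 0 as $s\to-\infty$ and to 1 as $s\to\infty$.

### B.1 Proof of Lemma 4.1

**Prices avoid $\operatorname{ri}F$.** Suppose $p(q)\in\operatorname{ri}F$. Whenever $q+s\ell_F$ has height zero, its price is $p(q)$, by uniqueness of maximizers. So we may assume that $q+s\ell_F$ has positive height for all $s>0$. Take a ball $W$ around $q$ on which all other slacks of the price are bounded away from zero.

Let $G\ne F$. We claim that a segment in $W$ with direction $\ell_G$ cannot lead from height zero to positive height. Otherwise, apply the test to the trade that starts just after the last state of height zero and ends at the end of the segment. A point of $\operatorname{ri}G$ minimizes this trade, so $G$ has the largest ratio. But the ratio of $G$ is bounded, while that of $F$ can be made arbitrarily large.

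Since $F$ is blocked, for small $s>0$ we can reach $q+s\ell_F$ from $q$ along finitely many such segments. This state then has height zero, a contradiction.

**The facet is binary.** Suppose vertices $v,w$ satisfy $0<\ell_F(v)<\ell_F(w)$. Fix $x\in\operatorname{ri}F$, put $\nu_t=x+t(v-x)$, and let $q$ have price $\nu_{1/2}$.

For $0<t<1/2$, let $\mu=\nu_{t/2}$. Let $M'\subseteq\operatorname{ri}M$ be the image of $M$ under the homothety with center $\mu$ that takes $v$ to $\nu_t$. Let $\nu'$ maximize $q-R$ over $M'$. By first-order optimality, some state $q_t$ with price $\nu'$ has $q_t-q$ minimized over $M'$ at $\nu'$.

This difference is not constant, because $\nu_{1/2}\notin M'$. So $\nu'$ is on the boundary of $M'$, and $q_t-q$ is minimized over $M$ at $\operatorname{ex}(\mu,\nu')$. By Lemma 3.2 that point is $v$. Thus $p(q_t)=\nu_t$ and
$$q_t(w)-q_t(v)\ge q(w)-q(v).$$

As $t\to0$ we have $\|q_t\|\to\infty$, since a limit state would have price $x$. As $R$ is bounded, each limit point of $q_t/\|q_t\|$ is maximized over $M$ at $x$, so it is a negative multiple of $\ell_F$. Hence $q_t(w)-q_t(v)\to-\infty$, a contradiction. ∎

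### B.2 Proof of Lemma 4.2

It suffices to treat a facet $F$. We use two facts about limits.

**(L1)** Let $\xi$ be a state of $(F,R|_F)$ with price $\nu$, extended affinely to $M$. Then $p(\xi+s\ell_F)\to\nu$ as its height tends to zero. Indeed, this price maximizes $\xi-R$ among points of its height. Its limit points therefore maximize $\xi-R$ on $F$, and strict convexity makes them equal to $\nu$.

**(L2)** Suppose a sequence of interior price moves converges to a move from $\nu$ to $\nu'\ne\nu$ in $\operatorname{ri}F$, and a facet $G\ne F$ has the largest ratio in each. Then in the limit $G$ has the largest ratio among facets other than $F$. So it contains $\operatorname{ex}_F(\nu',\nu)$, the exit point within $F$.

Now let $\xi,\xi'$ be interior states of $F$ with distinct prices, and let $y$ minimize $\xi'-\xi$ on $F$. For small $\varepsilon$, choose $q'=\xi'+s'\ell_F$ of height $\varepsilon$. Let $q=\xi+s\ell_F$, and increase $s$ so that the height of $q$ runs from $\varepsilon^2$ to $\varepsilon$. By (L1), these states are interior and $p(q)\ne p(q')$.

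Initially $F$ alone has the largest ratio. So all minimizers of $q'-q$ lie in $F$, and $y$ is one of them. There are two possibilities.

- A vertex $w\notin F$ eventually becomes a minimizer. At the first such moment, apply the test to $(y+w)/2$.
- This never happens. Apply the test to $y$ at the end, when the ratio of $F$ is 1.

Either way, a facet $G\ne F$ containing $y$ has the largest ratio. Let $\varepsilon\to0$ along a sequence on which $G$ is fixed. By (L2), the proper face $G\cap F$ of $F$ contains both $y$ and the exit point. ∎

### B.3 Proof of Lemma 4.3

The case $k=1$ is trivial. Otherwise let $\nu\in\operatorname{ri}F$, and let $z=\pi(\nu)=\sum_j\lambda_jz_j$ be any convex combination with positive weights. We show that
$$\nu\in\sum_j\lambda_jZ_j.\tag{B.1}$$

Let $\xi$ be a state of $F$ with price $\nu$. For $z'\in Q$, let $\sigma(z')$ maximize $\xi-R$ over $F\cap\pi^{-1}(z')$. By strict convexity, $\sigma(z')\to\nu$ as $z'\to z$. So for $z'$ near $z$, the point $\sigma(z')$ lies in $\operatorname{ri}F$. By first-order optimality, it is the price of a state of $F$ whose difference from $\xi$ is constant along $L$.

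Take $z',z''$ near $z$ with $z'=tz''+(1-t)z_j$ and $0<t<1$. Extend their states to states $q',q''$ of $M$. The difference $q''-q'$ is constant on $F'$. After subtracting a multiple of $\ell_F$ from $q''$, it is minimized there.

By (L1) and Lemma 4.1, the states $q'-s\ell_F$ and $q''-s\ell_F$ are interior for large $s$, and their prices tend to $\sigma(z')$ and $\sigma(z'')$. Apply the test to them at a point of $\operatorname{ri}F'$. By (L2), some facet $G\supseteq F'$ contains $c=\operatorname{ex}_F(\sigma(z''),\sigma(z'))$.

The slack $\ell_G$ is constant along $L$ and positive on $\operatorname{ri}F$, so $\pi(c)$ is a boundary point of $Q$. It lies on the ray from $z''$ through $z'$, and hence equals $z_j$. Thus
$$\sigma(z')=t\,\sigma(z'')+(1-t)c\qquad\text{with }c\in Z_j.\tag{B.2}$$

For small $\varepsilon>0$, define
$$m_j=1-\varepsilon\sum_{i\le j}\lambda_i,\qquad m_jz^{(j)}=z-\varepsilon\sum_{i\le j}\lambda_iz_i.$$
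Then $z^{(0)}=z^{(k)}=z$. By (B.2),
$$m_{j-1}\sigma(z^{(j-1)})=m_j\sigma(z^{(j)})+\varepsilon\lambda_jc_j\qquad\text{for some }c_j\in Z_j.$$
Summing over $j$ gives $\nu=\sum_j\lambda_jc_j$, which proves (B.1).

Taking closures in (B.1) gives (a). It also shows that the fiber of $F$ over $z$ equals $\sum_j\lambda_jZ_j$. This fiber has direction space $L$, which gives (b).

For (c), choose a linear function $\psi$ with a unique maximizer $v_j$ on each $Z_j$. Its unique maximizer on the fiber is $\sum_j\lambda_jv_j$, which therefore depends only on $z$. So $z_j\mapsto v_j$ extends to an affine map $\tau:Q\to F$ with $\pi\circ\tau=\mathrm{id}$. By (a), the affine function $\psi\circ\tau\circ\pi-\psi$ is positive at all vertices of $F$ except the $v_j$, where it vanishes. Hence $\tau(Q)$ is a face. ∎

### B.4 Proof of Lemma 4.4

Each $G\notin I$ is free. In slack coordinates, choose a direction $r_G$ with entry $-1$ at $G$ and no other negative entry. Its entries sum to zero, and they vanish on $I$ because $I$ is balanced.

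The vectors $e_G+r_G$ thus form a stochastic matrix $P$ with zero diagonal, indexed by the facets outside $I$. Each recurrent class has at least two members. By irreducibility, its vectors $r_G$ span all zero-sum vectors on that class, so its members are twins.

Let $\beta_G$ be the Cesàro limit of $e_GP^t$. It is supported on the recurrent classes, and $\beta_G-e_G$ lies in the span of the chosen directions. ∎

## C PROOFS OF THE BOUNDS ON SECURITIES

### C.1 Proofs of Corollary 5.2 and Theorem 5.3(b, c)

Suppose vertices satisfy $v-v'=t(w-w')$ with $t\ne0$. Either $\phi$ is constant on both pairs, or it maps them to the same chord and $t=\pm1$ according to orientation. So every function of $\phi$ respects parallel chords, and by Theorem 5.1 it is affine on the vertices. By convex position, each outcome is a mixture of vertices with the same value of $\phi$. This proves the corollary. Tradable variables form a space of dimension $d+1$, so $\phi$ takes at most $n+1$ values.

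For (b), take $\phi=(X,X^2,X^3)$. The chord between values $a\ne b$ has direction $(1,\,a+b,\,a^2+ab+b^2)$, which determines $\{a,b\}$.

For (c), take $\phi=bb^\top$. Differences of values have entries in $\{0,\pm1\}$, so parallel differences are equal up to sign. The matrix $bb^\top-cc^\top$ has diagonal $\delta=b-c\ne0$. It equals $\frac12(\delta\sigma^\top+\sigma\delta^\top)$ with $\sigma=b+c$, so it determines $\sigma$, and hence $b$ and $c$.

In both cases the complete LMSR market attains the bound [5, Theorem 5.6]. ∎

### C.2 Two lemmas

In this subsection the cost is strict and budget additive, and $d\ge1$.

**Lemma C.1.** *There is a nonempty balanced set $I$ of binary facets that contains every blocked facet.*

*Proof.* We use induction on $d$, the case $d=1$ being clear.

If there are blocked facets, it suffices to place each one, $F$, in a balanced set of binary facets. If $F'$ is a facet, take $\{F,F'\}$. Otherwise, by Lemma 4.3(c) and induction, $Q$ has binary facets whose slacks satisfy $\sum_i\alpha_i\ell_i=1$ with all $\alpha_i>0$.

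Extend each $\ell_i$ to the pyramid $\pi(M)$, with value zero at the apex, and pull it back to $M$. Its zero set contains $F'$ and projects onto a facet of the pyramid, so it is a facet of $M$. It is binary by Lemma 4.3(a). Finally, $\ell_F+\sum_i\alpha_i\ell_i=1$ on $M$.

If no facet is blocked, Lemma 4.4 with the empty set gives twins $G,H$. By induction, the polytope $G$ has a nonempty balanced set of binary facets. Their slacks are multiples of restrictions of slacks $s_K$ of $M$. Pull these back under the map $M\to G$ that moves the slack of $G$ to $H$. This map sends vertices to vertices, replaces $s_H$ by $s_G+s_H$, and fixes the remaining $s_K$. No vertex has both $s_G$ and $s_H$ positive. So we obtain a nonempty balanced set of binary facets of $M$. ∎

**Lemma C.2.** *Suppose no vertex has positive slacks in two different twin classes, and take $I$ from Lemma C.1. Then every facet outside $I$ has a twin. Choose a representative from each twin class outside $I$, and let $Y$ be the face on which the slacks of the other members vanish. Then parallel chords of $Y$ have equal length.*

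*Proof.* Take $T$ and $\beta_G$ from Lemma 4.4. Each vertex has at most one positive slack in $T$, and its slacks sum to 1. This gives:

(∗) If two distinct vertices agree on $I$ and vanish outside $I\cup T$, then their positive slacks in $T$ belong to a pair of twins.

Suppose $G\notin I\cup T$. The support of $\beta_G$ meets two classes, since otherwise $G$ would have a twin. Take a vertex with $s_G>0$, and redistribute its slack at each $K\notin I\cup T$ according to $\beta_K$.

The resulting point of $M$ has the same slacks on $I$ and vanishes outside $I\cup T$. These two conditions define a face, because the facets in $I$ are binary. The point has positive slack in two classes, so this face has two vertices that contradict (∗).

By (∗), distinct vertices of $Y$ differ on $I$. Along any chord of $Y$, some binary slack therefore changes by its full range. So no parallel chord is longer. ∎

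### C.3 Proof of Theorem 5.3(a)

Example 3.6 gives the upper bound. For the lower bound, let $\phi=(X,X^2)$. Its values are in convex position, so each is attained at a vertex. The chord of the parabola between $a\ne b$ has slope $a+b$. Hence a nonzero difference of two values of $\phi$ determines both values.

We show by induction on $d\ge1$ that $N\le2d$. This is clear for $d=1$. If some facet misses at most two values of $X$ at its vertices, induction applies to that facet. So assume every facet misses at least three values.

**Twin directions change $\phi$.** Let $G,H$ be twins. Every vertex outside $G$ differs from a vertex in $G$ by a multiple of $e_G-e_H$. Since $G$ misses a value, $\phi$ is not constant in this direction.

**Twin classes are pairs.** Suppose $G$ has two twins. A vertex $u\notin G$ and the two vertices obtained by moving its slack have distinct values $a,b,c$, with $a=X(u)$. The slopes $a+b$, $a+c$ and $b+c$ depend only on the twin directions. So $a$ does not depend on $u$, and $G$ misses at most one value, a contradiction.

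**No vertex has positive slacks in two classes.** Otherwise there are vertices $v$, $v+r$, $v+r'$ and $v+r+r'$, with $\phi$ changing along both $r$ and $r'$. The pairs $(v,v+r)$ and $(v+r',v+r+r')$ have the same nonzero difference of $\phi$. So $\phi(v)=\phi(v+r')$, a contradiction.

Lemma C.2 now applies. Parallel chords of $Y$ have equal length, so either $X$ is constant on both or they join the same two values. Every function of $X$ therefore respects the parallel chords of $Y$. By Theorem 5.1, $X$ takes at most $\dim Y+1$ values on the vertices of $Y$.

If $I$ contains every facet, then $Y=M$ and $N\le d+1\le2d$. Otherwise, make two complementary choices of representatives from the pairs outside $I$. They give two proper faces that together contain all vertices. Each carries at most $d$ values, so $N\le2d$. ∎

### C.4 Proof of Theorem 5.4

Theorem 3.5 gives one direction. For the other, a vertex with positive slacks in two twin classes would give a parallelogram, so Lemma C.2 applies. Distinct parallel chords of $Y$ would also give a parallelogram. By Theorem 5.1, every function on the vertices of $Y$ is then affine, so $Y$ is a simplex.

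In barycentric coordinates $x$ on $Y$, the slack of the $k$th representative is $w_k\cdot x$ with $w_k\ge0$. The points of $M$ are obtained by dividing each such slack arbitrarily within its class. This is Definition 3.4. ∎

### C.5 Proof of Theorem 5.5

Identify $\operatorname{aff}M$ with $\mathbb R^d$. The gradients of the slacks positively span $\mathbb R^d$, and every positively spanning set has a positively spanning subset of size at most $2d$ [4]. A facet omitted from such a subset is blocked. So at most $2d$ facets are free.

Write $\ell_F(\nu)=a_F^\top(1,\nu)$. Consider the points $\nu$ for which there is a positive semidefinite matrix $Z$ with first column $(1,\nu)$ such that
$$a_F^\top Za_F=\ell_F(\nu)\ \text{ for blocked }F,\qquad \ell_G(\nu)\ge0\ \text{ for free }G.$$
This convex set is contained in $M$. It contains each vertex $v$, with $Z=(1,v)(1,v)^\top$, because blocked facets are binary by Lemma 4.1. That lemma does not use strictness. Appending the free slacks as a diagonal block gives a lift of size at most $3d+1$.

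If all $b_ib_j$ are tradable, then $M$ maps affinely onto $\operatorname{conv}\{bb^\top:b\in\{0,1\}^m\}$. Every psd lift of that polytope has size $2^{\Omega(m^{2/13})}$ [13, Theorem 1.1]. ∎

Any stronger lower bound on psd lifts transfers in the same way; see [11] for recent progress.
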